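# Exact Stability Tests for Graph Neural Network Controllers on Norm-Bounded Networks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) controller is trained once and then run on networks of many sizes. Gama and Sojoudi gave a sufficient condition for the resulting closed loop to be input-state stable, in terms of norm bounds on the linear plant and the sizes of the filters. We replace it with a necessary and sufficient condition for the class of systems that these data describe: all systems that obey the norm bounds and have a symmetric support matrix with spectrum in a given interval. For a bias-free GNN with Lipschitz nonlinearities vanishing at zero, the worst-case decay rate over the class is determined exactly by an inequality at a single node. For positively homogeneous nonlinearities, such as ReLU, the class is stable if and only if no system with at most $N^\star$ nodes has a nonzero equilibrium. The number $N^\star$ depends only on the state and action dimensions and on the number $m$ of scalars that a node transmits per step. For scalar states and actions $N^\star=m^2+1$, and this value is optimal. Finite-horizon versions cover trajectory deviations and open-loop unstable plants whose nominal matrices are polynomials in the support matrix.

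## 1 Introduction

Many engineered systems consist of components that interact over a network and follow linear dynamics. Their controllers must be distributed, with each component acting on information obtained from its neighbors. Under such a constraint the best controller can be nonlinear, even for a quadratic cost [2]. Graph neural networks (GNNs) are attractive in this setting because they are nonlinear, distributed, and have a number of parameters that does not grow with the network.

Since one trained GNN runs on every graph, it is natural to ask whether it stabilizes a whole class of networks. Gama and Sojoudi [1, Thm. 1] proved input-state stability when a constant $\xi$ is below one. This constant is built from the norms of the plant matrices and the product of the sizes of the filters. It ignores cancellations between neurons, and nothing follows when $\xi\ge1$. The transfer of a controller from small networks to large ones was studied in [1] by simulation.

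Finer sufficient conditions for neural networks and neural feedback loops replace the nonlinearities by quadratic constraints and solve a linear matrix inequality [3–5]. Input-state stability conditions are also available for gated GNNs [6], and GNN policies for prestabilized plants can be made stabilizing by construction [7]. These methods do not determine whether a trained GNN that fails their test is stabilizing.

The closest results in technique are the converse theorems of robust control. Small-gain and multiplier conditions become necessary when the uncertainty is rich enough [8–11], or when the nonlinearity is lifted to a higher dimension [12]. Our separation argument follows the lossless S-procedure of Megretski and Treil [9], with disjoint copies of a network in place of time shifts. The multipliers are the scalings of [13], and they correspond to the interpolation conditions for matrices in [14]. Colla and Hendrickx [15] used such conditions to show that, in many settings, the worst case of a distributed optimization method over a class of functions reduces to two agents. Here the nonlinearity is a single prescribed GNN, and the number of nodes needed turns out to be quadratic in the amount of communication.

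We study all systems that satisfy given norm bounds and have a symmetric support matrix with spectrum in a given interval. The GNN is fixed and has no biases. The contributions are as follows.

**(C1)** For Lipschitz nonlinearities vanishing at zero, we characterize the worst-case decay rate $\xi^\star$ by an inequality at one node. The class is input-state stable, uniformly in the network, exactly when $\xi^\star<1$. Under the hypothesis of [1] on the nonlinearity, $\xi^\star\le\xi$, and the ratio $\xi/\xi^\star$ can be arbitrarily large.

**(C2)** For positively homogeneous nonlinearities, stability at all sizes is equivalent to the absence of nonzero equilibria on networks of an explicit bounded size. For ReLU controllers with rational data, stability at all sizes is therefore decidable.

**(C3)** For scalar states and actions, the bound on the size is $m^2+1$, where $m$ is the number of scalars that a node transmits per step. We show that it cannot be lowered for any $m\ge1$.

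**(C4)** Under the hypothesis of (C1), we give exact finite-horizon conditions for plants that are polynomials in the support matrix up to norm-bounded errors. These plants may be open-loop unstable. We also characterize the worst trajectory deviation caused by errors in the network matrices.

Section 2 states the control problem, and Section 3 describes a GNN from the viewpoint of one node. Section 4 contains the results, Section 5 works out examples, and Section 6 concludes. All proofs of the results in Section 4 are in the appendices.

## 2 The Network Control Problem

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A *contraction* is a matrix, possibly rectangular, with spectral norm at most one. For $P\succeq0$, let $\|X\|_P^2=\operatorname{tr}(XPX^{\mathsf T})$.

A network of $N$ nodes has state $X(t)\in\mathbb R^{N\times F}$ and action $U(t)\in\mathbb R^{N\times G}$, with one row per node. As in [1],

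$$
X(t+1)=AX(t)\bar A+BU(t)\bar B,\qquad U(t)=\Phi(X(t);S)+E(t). \tag{1}
$$

The matrices $A,B\in\mathbb R^{N\times N}$ couple the nodes, while $\bar A\in\mathbb R^{F\times F}$ and $\bar B\in\mathbb R^{G\times F}$ act within each node. The support matrix $S$ describes the communication graph, $\Phi$ is the controller, and $E$ is a disturbance. The undisturbed closed-loop map is

$$
\Psi(X)=AX\bar A+B\,\Phi(X;S)\bar B .
$$

An *equilibrium* is a state with $\Psi(X)=X$.

We take $S$ to be symmetric, which justifies the bound on a filter by its frequency response used in [1]. An affine change of the spectral variable turns any given interval into $[-1,1]$ and preserves the order of the filters. For fixed $\bar A$, $\bar B$ and $\alpha,\beta\ge0$, we thus consider the class

$$
\mathfrak D=\big\{(S,A,B):\ N\ge1,\ S=S^{\mathsf T},\ \|S\|_2\le1,\ \|A\|_2\le\alpha,\ \|B\|_2\le\beta\big\}. \tag{2}
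$$

Every system in $\mathfrak D$ is time-invariant. A given system is covered by taking $\alpha=\|A\|_2$ and $\beta=\|B\|_2$.

**Definition 1 (Uniform input-state stability).** A class of systems is *uniformly input-state stable* if there are constants $c_0,c_1$ such that every trajectory of every system in the class satisfies

$$
\sum_{t\ge0}\|X(t)\|\le c_0\|X(0)\|+c_1\sum_{t\ge0}\|E(t)\|. \tag{3}
$$

This is the estimate established in the proof of [1, Thm. 1]. That proof uses the norm $\|X\|_{2,1}$, the sum of the Euclidean norms of the columns, which is equivalent to $\|X\|$ with constants independent of $N$.

The *decay rate* $\varrho$ of a class is the infimum of all $r>0$ for which one constant $c$ gives $\|X(t)\|\le c\,r^t\|X(0)\|$ along all undisturbed trajectories of all its systems.

## 3 Graph Neural Networks

Section 3.1 recalls the controller and the known stability condition. Section 3.2 rewrites the closed loop as a computation at one node, and Section 3.3 collects the inequalities that link the nodes.

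### 3.1 Architecture

A GNN with $L$ layers sets $X_0=X$ and computes

$$
X_\ell=\sigma_\ell\Big(\sum_{k=0}^{K_\ell}S^kX_{\ell-1}H_{\ell k}\Big),\qquad \Phi(X;S)=X_L. \tag{4}
$$

The taps are $H_{\ell k}\in\mathbb R^{F_{\ell-1}\times F_\ell}$, with $F_0=F$ and $F_L=G$. Each $\sigma_\ell$ acts entrywise and satisfies $\sigma_\ell(0)=0$. It may be the identity.

The size of the $\ell$th filter is

$$
C_\ell=\max_f\sum_g\max_{|\lambda|\le1}\Big|\sum_k[H_{\ell k}]_{fg}\lambda^k\Big|.
$$

The condition of [1, Thm. 1] assumes $|\sigma_\ell(s)|\le|s|$ and reads

$$
\xi=\alpha\|\bar A\|_\infty+\beta\|\bar B\|_\infty\prod_{\ell=1}^LC_\ell<1, \tag{5}
$$

where $\|\cdot\|_\infty$ is the largest absolute row sum.

To count communication, fix factorizations $H_{\ell k}=J_\ell H'_{\ell k}$ for $k\ge1$, where $J_\ell$ has $r_\ell$ columns. The choice $J_\ell=I$ is always possible. Layer $\ell$ only needs the signals $S^kX_{\ell-1}J_\ell$ from the network. Each node therefore transmits

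$$
m=\sum_{\ell=1}^LK_\ell r_\ell \tag{6}
$$

scalars per time step. Layers with $K_\ell=0$ contribute nothing, however wide they are.

### 3.2 Node descriptions

A GNN alternates between computations inside the nodes and products with $S$. The next definition separates the two.

**Definition 2 (Node description).** A *node description* with $M$ channels consists of a message map $z:\mathbb R^F\times\mathbb R^M\to\mathbb R^M$ and an output map $f:\mathbb R^F\times\mathbb R^M\to\mathbb R^{F'}$. Both vanish at the origin, and $z_k(x,y)$ depends only on $x,y_1,\dots,y_{k-1}$. Each channel $k$ has a type $\tau(k)$, and some types are declared symmetric.

A *network* on $N$ nodes assigns to each type an $N\times N$ contraction $\Delta_\tau$, which is symmetric if the type is. Its *run* from $X$ is the unique matrix $W=[X,Y]$, with rows $w^i=(x^i,y^i)$, whose columns satisfy

$$
Y_k=\Delta_{\tau(k)}Z_k,\qquad k=1,\dots,M,
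$$

where $Z$ has rows $z(w^i)$. The output of the run has rows $f(w^i)$.

The GNN (4) has a description with $m$ channels of one symmetric type $S$. Let $u(x,y)$ denote its output map. To describe $\Psi$, write $A=\alpha\Delta_A$ and $B=\beta\Delta_B$, and append channels of two nonsymmetric types:

$$
z_A=x,\qquad z_B=u(x,y_S),\qquad f(x,y)=\alpha\bar A^{\mathsf T}y_A+\beta\bar B^{\mathsf T}y_B. \tag{7}
$$

Here $z_\tau$ and $y_\tau$ collect the channels of type $\tau$. This description has $M=m+F+G$ channels, and its networks give exactly the systems in $\mathfrak D$.

The maps $z$ and $f$ are Lipschitz whenever the $\sigma_\ell$ are. They are positively homogeneous whenever the $\sigma_\ell$ are, that is, whenever $\sigma_\ell(cs)=c\,\sigma_\ell(s)$ for $c\ge0$.

### 3.3 Multipliers

A *multiplier* for a node description is a function

$$
\pi(x,y)=\sum_\tau\big(z_\tau^{\mathsf T}D_\tau z_\tau-y_\tau^{\mathsf T}D_\tau y_\tau+z_\tau^{\mathsf T}\Omega_\tau y_\tau\big),\qquad z=z(x,y). \tag{8}
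$$

Here $D_\tau\succeq0$, and $\Omega_\tau$ is skew-symmetric for symmetric types and zero otherwise.

In every run $Y_\tau^{\mathsf T}Y_\tau\preceq Z_\tau^{\mathsf T}Z_\tau$, and $Z_\tau^{\mathsf T}Y_\tau$ is symmetric for symmetric types. Hence

$$
\sum_i\pi(w^i)\ge0\quad\text{in every run.} \tag{9}
$$

The multiplier constrains only the network. The nonlinearities are kept exactly, inside the map $z$.

## 4 Properties of GNN Controllers

We first determine the decay rate of the class $\mathfrak D$ and then bound the size of its worst member. The last two subsections treat open-loop unstable plants and model errors.

### 4.1 Closed-loop stability

For the description (7), let $\xi^\star$ be the infimum of all $\rho>0$ for which there are a matrix $P\succ0$ and a multiplier $\pi$ with

$$
f(x,y)^{\mathsf T}Pf(x,y)+\pi(x,y)\le\rho^2x^{\mathsf T}Px\qquad\text{for all }(x,y)\in\mathbb R^{F+M}. \tag{10}
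$$

**Theorem 1 (Necessary and sufficient condition for input-state stability).** *Let the nonlinearities be Lipschitz, with $\sigma_\ell(0)=0$. Then the decay rate of $\mathfrak D$ equals $\xi^\star$, and $\mathfrak D$ is uniformly input-state stable if and only if*

$$
\xi^\star<1 .
$$

*Moreover, for every $0<\rho<\xi^\star$, some system in $\mathfrak D$ has a state $X\ne0$ with $\Psi(X)=\rho X$. In particular, if $\xi^\star>1$, then some system in $\mathfrak D$ has a nonzero equilibrium.*

*Proof.* See Appendix B. ∎

Theorem 1 shows that quadratic Lyapunov functions lose nothing on $\mathfrak D$, although the controller is nonlinear and each network is time-invariant. For fixed $\rho$, condition (10) is convex in $(P,D_\tau,\Omega_\tau)$ and does not involve $N$. The architecture selected in the experiments of [1] has $F=G=1$, $K_1=4$ and $K_2=0$. For it, (10) is an inequality in seven real variables, whatever the hidden width.

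Necessity refers to the class. A particular system can be stable when $\xi^\star\ge1$, but no test based only on the controller and the data in (2) can then guarantee (3) uniformly.

The next result recovers [1, Thm. 1] for symmetric supports, under its original hypothesis on the nonlinearity.

**Proposition 2 (Comparison of stability constants).** *Let $|\sigma_\ell(s)|\le|s|$ for all $s$ and $\ell$, with no further regularity. Then $\xi^\star\le\xi$, and $\xi^\star<1$ implies that $\mathfrak D$ is uniformly input-state stable. For every $\rho>\xi$, a solution of (10) can be obtained from a linear matrix inequality whose size does not depend on $N$.*

*Proof.* See Appendix B. ∎

### 4.2 Scalability

For ReLU and leaky ReLU controllers, every failure of stability can be seen on a small network. Define

$$
N^\star=m^2+\frac{F(F+1)}2+\frac{G(G+1)}2-1. \tag{11}
$$

**Theorem 3 (Small networks decide stability at all sizes).** *Let the nonlinearities be positively homogeneous. Then some system in $\mathfrak D$ with at most $N^\star$ nodes has a state $X\neq0$ with $\Psi(X)=\xi^\star X$. The following statements are equivalent.*

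1. *The class $\mathfrak D$ is uniformly input-state stable.*
2. *Every undisturbed trajectory of every system in $\mathfrak D$ tends to zero.*
3. *No system in $\mathfrak D$ with at most $N^\star$ nodes has a nonzero equilibrium.*
4. *$\xi^\star<1$.*

*Proof.* See Appendix C. ∎

Theorem 3 reduces a question about all trajectories of infinitely many systems to a static question at one size. It also shows that stability of the individual systems already forces uniform constants. For the architecture mentioned above, with ReLU in place of tanh, networks with 17 nodes decide stability for all $N$.

When $F=G=1$, formula (11) gives $N^\star=m^2+1$. This value is exact.

**Theorem 4 (Optimality of the network size).** *Let $F=G=1$, $\bar A=\bar B=1$ and $\alpha=0$. For every $m\ge1$ there are a ReLU GNN that transmits $m$ scalars per step and a number $\beta>0$ with the following properties. The systems in $\mathfrak D$ with at most $m^2$ nodes are uniformly input-state stable. Some system in $\mathfrak D$ with $m^2+1$ nodes has an exponentially growing undisturbed trajectory.*

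*Proof.* See Appendix C. ∎

Thus a controller can be stable on every admissible network up to size $m^2$ and still fail at the next size. Example 3 shows that, without homogeneity, no bound depending only on $m$, $F$ and $G$ is possible.

**Corollary 5 (Decidability).** *Let each $\sigma_\ell$ be ReLU or the identity, and let the taps, $\bar A$, $\bar B$, $\alpha$ and $\beta$ be rational. Whether $\mathfrak D$ is uniformly input-state stable can be decided in polynomial space.*

*Proof.* See Appendix C. ∎

### 4.3 Open-loop unstable systems

The class $\mathfrak D$ contains systems with $B=0$, so it can be stable only if it is stable in open loop. To stabilize an unstable plant, more must be known than a norm. Given polynomials $a$ and $b$, let $\mathfrak D(a,b)$ consist of the systems of all sizes with

$$
S=S^{\mathsf T},\qquad\|S\|_2\le1,\qquad \|A-a(S)\|_2\le\alpha,\qquad\|B-b(S)\|_2\le\beta .
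$$

One step of the closed loop has a node description with

$$
M'=m+F(1+\deg a)+G(1+\deg b)
$$

channels, where the zero polynomial has degree zero. Composing it $T$ times gives a description of $\Psi^T$ with $TM'$ channels of the same three types. Let $f_T$ be its output map, and let $\gamma_T$ be the supremum of $\|\Psi^T(X)\|/\|X\|$ over $\mathfrak D(a,b)$ and $X\ne0$.

**Theorem 6 (Condition for polynomial plants).** *Let the nonlinearities be Lipschitz, with $\sigma_\ell(0)=0$. Then $\mathfrak D(a,b)$ is uniformly input-state stable if and only if there are $T\ge1$, $0\le\gamma<1$ and a multiplier $\pi$ for the $T$-step description such that*

$$
|f_T(x,y)|^2+\pi(x,y)\le\gamma^2|x|^2\qquad\text{for all }(x,y). \tag{12}
$$

*For each $T$, the infimum of all $\gamma\ge0$ for which (12) has a solution is $\gamma_T$. If the nonlinearities are positively homogeneous, then $\gamma_T$ is attained on a system with at most $(TM')^2+1$ nodes.*

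*Proof.* See Appendix D. ∎

Every uniformly stable class $\mathfrak D(a,b)$ therefore has a certificate, with no assumption on the open loop. We give no a priori bound on $T$, so Corollary 5 is not claimed for these classes.

### 4.4 Trajectory deviation

Fix $t\ge1$ and $\varepsilon>0$. Compare a system in $\mathfrak D$ with a system $(\hat S,\hat A,\hat B)$ that has the same $\bar A$ and $\bar B$, a symmetric $\hat S$, and

$$
\|S-\hat S\|_2\le\varepsilon,\qquad\|A-\hat A\|_2\le\varepsilon,\qquad\|B-\hat B\|_2\le\varepsilon .
$$

Let $\delta_t(\varepsilon)$ be the supremum of $\|X(t)-\hat X(t)\|/\|X(0)\|$ over all such pairs and all undisturbed trajectories with a common nonzero initial state.

**Proposition 7 (Exact trajectory deviation).** *Let the nonlinearities be Lipschitz, with $\sigma_\ell(0)=0$. The map $X(0)\mapsto X(t)-\hat X(t)$ has a node description with $3tM$ channels and an output map $d_t$. The number $\delta_t(\varepsilon)$ is finite and equals the infimum of all $\delta\ge0$ for which some multiplier satisfies $|d_t|^2+\pi\le\delta^2|x|^2$ everywhere. If the nonlinearities are positively homogeneous, then $\delta_t(\varepsilon)$ is attained on at most $(3tM)^2+1$ nodes.*

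*Proof.* See Appendix D. ∎

The deviation bound in [1, Thm. 3] contains a factor of order $\sqrt N$. Perturbation bounds for filters that are free of $N$ are known [18]. Proposition 7 identifies the best size-independent bound for the given controller, at every $\varepsilon$.

## 5 Examples

The following examples are solved in closed form. All of them have $F=G=1$ and $\bar A=\bar B=1$.

**Setup.** Let $\gamma_\Phi$ be the supremum of $\|\Phi(x;S)\|/\|x\|$ over all symmetric contractions $S$ and all $x\neq0$. For Lipschitz nonlinearities,

$$
\xi^\star=\alpha+\beta\gamma_\Phi. \tag{13}
$$

The triangle inequality bounds the decay rate by the right side. Conversely, take $A=\alpha I$ and a rank-one $B$ of norm $\beta$ that maps $\Phi(x;S)$ to a nonnegative multiple of $x$. Then $\Psi(x)=(\alpha+\beta\|\Phi(x;S)\|/\|x\|)\,x$, and Lemma 12 gives the reverse inequality.

**Example 1: Comparison.** Let $\Phi=\sigma(x+\eta Sx)-\sigma(x)$, where $\eta>0$ and $\sigma$ is ReLU or tanh. Since $\sigma$ is 1-Lipschitz, $\gamma_\Phi\le\eta$. A single node with $S=1$ and $x\downarrow0$ gives equality. Hence

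$$
\xi^\star=\alpha+\beta\eta,\qquad \xi=\alpha+\beta(2+\eta).
$$

A certificate that treats each neuron as an independent gain in $[0,1]$ must allow the gains $(1,0)$, so it cannot prove a rate below $\alpha+\beta(1+\eta)$. For $\alpha=0$, both bounds exceed $\xi^\star$ by an unbounded factor as $\eta\to0$.

**Example 2: One transmission, two nodes.** The entrywise maximum $\Phi=\max(|x|,|Sx|)$ is a ReLU GNN with $m=1$. The inequality $\max(x^2,y^2)+(x^2-y^2)\le2x^2$ and (9) give $\gamma_\Phi\le\sqrt2$. A single node has gain one. Two nodes joined by an edge of weight one, with $x=(1,0)$, attain $\sqrt2$.

**Example 3: Homogeneity is needed.** Let $\sigma(s)=\max(0,1-2|s-1|)$. Then $0\le\sigma(s)\le|s|$, and $\sigma(s)=|s|$ only at $0$ and $1$. For an integer $n\ge1$, put

$$
\Phi=\max\big(\sigma(x),\ \sigma(nSx)/n\big),\qquad \alpha=0,\qquad\beta=1/\sqrt2 .
$$

The maximum is computed by ReLU layers of order zero, so $m=1$. We have $\|\Phi\|^2\le\|x\|^2+\|Sx\|^2\le2\|x\|^2$, and a nonzero equilibrium requires equality throughout.

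Equality forces $\|Sx\|=\|x\|$ and forces each pair $([x]_i,[Sx]_i)$ to be $(0,0)$, $(1,0)$ or $(0,1/n)$. Hence $N\ge n^2+1$. A star with $n^2$ leaves and edge weights $1/n$, with $x$ the indicator of its center, attains equality and so has a nonzero equilibrium for a suitable $B$.

**Example 4: An unstable plant.** Let $A=a_1S-a_0I$ and $B=I$, where $a_1>0$ and $a_0>1+a_1$. Every eigenvalue of $A$ has modulus above one, so (5) fails. With $\Phi=\operatorname{ReLU}(-Ax)$ the closed loop is $\Psi(x)=\operatorname{ReLU}(Ax)$.

After one step the state is nonnegative, and from then on $\|\Psi(x)\|\le a_1\|x\|$. The two-node network of Example 2 attains this factor at every step. Therefore

$$
a_1^T\le\gamma_T\le(a_0+a_1)a_1^{T-1}.
$$

Condition (12) holds for some $T$ exactly when $a_1<1$, however large $a_0$ is.

## 6 Conclusion

For norm-bounded plants with symmetric supports, the stability of a bias-free Lipschitz GNN controller at all network sizes is equivalent to an inequality at one node. For positively homogeneous nonlinearities it is also equivalent to the absence of nonzero equilibria on small networks. With scalar states and actions, the required size is exactly $m^2+1$.

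Several questions remain. The worst-case support matrices may have negative weights, so for nonnegative supports the conditions are only shown to be sufficient. We do not give a polynomial-time method for checking (10). Bounding the horizon in Theorem 6 for natural families of plants is another direction for future work.

## Appendix A. Auxiliary Results

This appendix contains four lemmas on general node descriptions. The first is classical; see [16] and [14, Thms. 3.1 and 3.3]. The third is an application of Carathéodory's argument.

We use two elementary facts. First, stacking runs gives a run of the block-diagonal network. In particular, zero rows may be appended to a run. Second, for a Lipschitz description, induction over the channels gives a constant $\Lambda$ with the following property: in any network, the runs from $X$ and $X'$, and also their outputs, differ by at most $\Lambda\|X-X'\|$. The run from $0$ is $0$.

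**Lemma 8 (Interpolation by contractions).** *There is a contraction $C$ with $Y=CZ$ if and only if $Y^{\mathsf T}Y\preceq Z^{\mathsf T}Z$. If $Y$ and $Z$ have the same size, there is a symmetric such $C$ if and only if, in addition, $Z^{\mathsf T}Y$ is symmetric.*

*Proof.* Necessity is clear. For the first statement, take $C=YZ^\dagger$.

For the second, split the space into the range of $Z$ and its orthogonal complement. The restriction of $C$ to the range has two blocks $C_1,C_2$. The block $C_1$ is symmetric, and $C_2^{\mathsf T}C_2\preceq I-C_1^2$. Thus $C_2=JR$, where $R=(I-C_1^2)^{1/2}$ and $J$ is a contraction. The matrix

$$
\begin{bmatrix}I&0\\0&J\end{bmatrix}
\begin{bmatrix}C_1&R\\R&-C_1\end{bmatrix}
\begin{bmatrix}I&0\\0&J^{\mathsf T}\end{bmatrix}
$$

is symmetric and extends this restriction. It is a contraction because the middle factor is orthogonal. ∎

For $w=(x,y)$, let $\Gamma(w)$ list the symmetric matrices $z_\tau z_\tau^{\mathsf T}-y_\tau y_\tau^{\mathsf T}$ for all types, and the skew-symmetric matrices $z_\tau y_\tau^{\mathsf T}-y_\tau z_\tau^{\mathsf T}$ for the symmetric types. Such lists form a space of dimension $d\le M^2$. For a single symmetric type, $d=M^2$.

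Let $\mathcal K$ be the closed convex cone of lists whose symmetric entries are positive semidefinite and whose skew-symmetric entries vanish. By Lemma 8,

$$
W\text{ is a run of some network}\iff\sum_i\Gamma(w^i)\in\mathcal K. \tag{14}
$$

The multipliers are exactly the functions $\langle\Pi,\Gamma(w)\rangle$ with $\Pi$ in the dual cone $\mathcal K^*$.

**Lemma 9 (Multipliers are lossless).** *Consider a Lipschitz description. Let $q=g^2-h^2$, where $g$ and $h$ are Lipschitz functions on $\mathbb R^{F+M}$ that vanish at the origin. Suppose that $\sum_iq(w^i)\le0$ in every run. Then for every $\epsilon>0$ there is a multiplier with $q+\pi\le\epsilon|x|^2$ everywhere.*

*Proof.* Let $\mathcal C$ be the closure of the set of points

$$
\frac1{\|W\|^2}\sum_i\big(q(w^i),\Gamma(w^i)\big),
$$

where $W$ ranges over all nonzero matrices with $F+M$ columns, whether or not they are runs. Both $q$ and $\Gamma$ are $O(|w|^2)$, so $\mathcal C$ is compact. Stacking copies of two matrices gives a dense set of convex combinations of their points, so $\mathcal C$ is convex.

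We claim that $s\le0$ whenever $(s,\Gamma_\infty)\in\mathcal C$ and $\Gamma_\infty\in\mathcal K$. Choose matrices $W_n=[X_n,Y_n]$ whose points converge to $(s,\Gamma_\infty)$. Append zero rows so that each has at least $2M$ rows. Put $\nu_n=\|W_n\|$, let $Z_n$ be the matrix of messages, and take polar decompositions

$$
[Z_n,Y_n]=\nu_nO_nR_n,\qquad O_n^{\mathsf T}O_n=I_{2M},\qquad R_n\succeq0 .
$$

The $R_n$ are bounded, so we may assume $R_n\to R$.

Set $[Z'_n,Y'_n]=\nu_nO_nR$. The sum in (14) is a linear function of the Gram matrix of $[Z,Y]$. Its value at the Gram matrix $\nu_n^2R^2$ of the new pair is $\nu_n^2\Gamma_\infty\in\mathcal K$. Lemma 8 therefore gives a network with $Y'_{n,\tau}=\Delta_{n,\tau}Z'_{n,\tau}$ for every type. Consequently

$$
\|Y_{n,\tau}-\Delta_{n,\tau}Z_{n,\tau}\|=o(\nu_n).
$$

Let $\tilde W_n$ be the run of this network from $X_n$. Since $z_k$ is Lipschitz and depends only on $x$ and the earlier channels, induction on $k$ gives $\|\tilde W_n-W_n\|=o(\nu_n)$. By the Cauchy–Schwarz inequality, the sums of $q$ over the rows of the two matrices differ by at most a constant times

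$$
\|\tilde W_n-W_n\|\,\big(\|\tilde W_n\|+\|W_n\|\big)=o(\nu_n^2).
$$

The sum for $\tilde W_n$ is nonpositive. This proves the claim.

The compact convex set $\mathcal C$ is thus disjoint from the closed convex set $[\epsilon,\infty)\times\mathcal K$. Strict separation gives $\theta\ge0$ and $\Pi\in\mathcal K^*$ with

$$
\max_{(s,\Gamma)\in\mathcal C}\big(\theta s+\langle\Pi,\Gamma\rangle\big)<\theta\epsilon .
$$

By compactness, this remains true if $\theta$ is increased slightly, so we may normalize $\theta=1$. Matrices with a single row then give a multiplier with $q+\pi\le\epsilon(|x|^2+|y|^2)$.

It remains to remove $|y|^2$. Choose $\kappa$ with $z_k^2\le\kappa(|x|^2+\sum_{j<k}y_j^2)$ for all $k$. Define $\omega_j=1+\kappa\sum_{k>j}\omega_k$ backwards from $j=M$. The multiplier $\pi_0=\sum_k\omega_k(z_k^2-y_k^2)$ satisfies $\pi_0\le c|x|^2-|y|^2$, with $c=\kappa\sum_k\omega_k$. Hence

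$$
q+\pi+\epsilon\pi_0\le\epsilon(1+c)|x|^2 .
$$

Since $\epsilon$ was arbitrary, the lemma follows. ∎

**Lemma 10 (Reduction of the number of nodes).** *Consider a Lipschitz, positively homogeneous description. Let $\psi_0,\dots,\psi_J$ be continuous functions on $\mathbb R^{F+M}$, positively homogeneous of degree two, with $|x|^2$ in the span of $\psi_1,\dots,\psi_J$. For every run with $X\ne0$ there is a run on at most $d+J$ nodes in which the sums of $\psi_1,\dots,\psi_J$ over the nodes are the same and the sum of $\psi_0$ is at least as large.*

*Proof.* Consider the linear program of maximizing $\sum_i\theta_i\psi_0(w^i)$ over $\theta\ge0$, subject to the $d+J$ equations

$$
\sum_i\theta_i\Gamma(w^i)=\sum_i\Gamma(w^i),\qquad \sum_i\theta_i\psi_j(w^i)=\sum_i\psi_j(w^i)\quad(1\le j\le J).
$$

The vector of ones is feasible. For every feasible $\theta$, homogeneity and (14) show that the rows $\sqrt{\theta_i}\,w^i$ with $\theta_i>0$ form a run. Its input has norm $\|X\|$, so the run has norm at most $\Lambda\|X\|$ and the objective is bounded.

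The program therefore has an optimal basic solution, which has at most $d+J$ nonzero entries. The corresponding run has the required properties. ∎

**Lemma 11 (Gain of a description).** *For a Lipschitz description, let $\gamma$ be the supremum, over all runs with $X\ne0$, of the norm of the output divided by $\|X\|$. Then $\gamma$ is finite and equals the infimum of all $\gamma'\ge0$ for which some multiplier satisfies $|f|^2+\pi\le\gamma'^2|x|^2$ everywhere. If the description is positively homogeneous, then $\gamma$ is attained on at most $M^2+1$ nodes.*

*Proof.* We have $\gamma\le\Lambda$. Summing the inequality over the nodes and using (9) gives $\gamma\le\gamma'$. Lemma 9 with $g=|f|$ and $h=\gamma|x|$ gives a multiplier for every $\gamma'>\gamma$.

In the homogeneous case, apply Lemma 10 with $\psi_0=|f|^2$ and $\psi_1=|x|^2$. This restricts the supremum to $M^2+1$ nodes. After normalizing $\|X\|=1$, it is attained by compactness. ∎

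## Appendix B. Proof of Closed-Loop Stability

In this appendix we prove Theorem 1 and Proposition 2. Apart from the Lipschitz property, the identity $\varrho=\xi^\star$ uses only one feature of (7):

**(P)** If $\Psi$ is the map of a network and $C$ is a square contraction, then $C\Psi$ is the map of a network on the same nodes.

Indeed, one replaces $(A,B)$ by $(CA,CB)$.

Write $X^+=\Psi(X)$. For $\rho>0$, call a pair consisting of a network and a state *$\rho$-expanding* if

$$
X\ne0,\qquad (X^+)^{\mathsf T}X^+\succeq\rho^2X^{\mathsf T}X .
$$

The next two lemmas show that such pairs determine the decay rate.

**Lemma 12 (Expansion bounds the rate from below).** *If a $\rho$-expanding pair exists, then $\varrho\ge\rho$.*

*Proof.* The pair is also expanding for every smaller positive number. We may therefore assume $\rho^2=p/q$ with positive integers $p,q$.

Fix $T$ and put $n_t=p^tq^{T-t}$ for $0\le t\le T$. Let block $t$ consist of $n_t$ disjoint copies of the network, and let $X_t$ stack $n_t$ copies of $X$. For $t<T$,

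$$
(X_t^+)^{\mathsf T}X_t^+\succeq n_t\rho^2X^{\mathsf T}X=X_{t+1}^{\mathsf T}X_{t+1}.
$$

By Lemma 8, there is a contraction $C_t$ with $C_tX_t^+=X_{t+1}$.

Take the disjoint union of all the blocks. Let $C$ have $C_t$ in block position $(t+1,t)$ and zeros elsewhere. Then $C$ is a contraction, and (P) gives a single time-invariant network with map $C\Psi$.

Start this network with $X_0$ in block $0$ and zeros elsewhere. At time $t\le T$ its state is $X_t$ in block $t$ and zero elsewhere. Thus $\|X(T)\|=\rho^T\|X(0)\|$. Since $T$ is arbitrary, $\varrho\ge\rho$. ∎

**Lemma 13 (Quadratic Lyapunov functions).** *Suppose that the description is Lipschitz and that no $\rho$-expanding pair exists. Then for every $r>\rho$ there is $P\succ0$ such that $\|X^+\|_P\le r\|X\|_P$ for all networks and states.*

*Proof.* Call a subspace $\mathcal U\subseteq\mathbb R^F$ *invariant* if, in every network, $X^+$ has its rows in $\mathcal U$ whenever $X$ does. We prove the statement for states with rows in an invariant subspace $\mathcal U$, with $P\succeq0$ having range $\mathcal U$. The proof is by induction on $\dim\mathcal U$. Dimension zero is trivial, and $\mathcal U=\mathbb R^F$ gives the lemma.

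Let $\mathcal U\ne\{0\}$. Consider the matrices $(X^+)^{\mathsf T}X^+-\rho^2X^{\mathsf T}X$, for states with rows in $\mathcal U$, as quadratic forms on $\mathcal U$. This set is closed under addition, by stacking. It contains no positive definite form, since such a form would give a $\rho$-expanding pair.

The convex cone generated by this set contains no positive definite form either. Otherwise we could perturb the coefficients to rational numbers and clear denominators. Separation from the open cone of positive definite forms gives a nonzero $P_1\succeq0$, with range in $\mathcal U$, such that

$$
\|X^+\|_{P_1}\le\rho\|X\|_{P_1}
$$

for all states with rows in $\mathcal U$.

It follows that $\mathcal U'=\mathcal U\cap\ker P_1$ is invariant and has smaller dimension. Choose $r'\in(\rho,r)$, and let $P_2$ be given by the induction hypothesis for $\mathcal U'$ and $r'$. Let $\Theta$ be the orthogonal projector onto $\mathcal U'$. For states with rows in $\mathcal U$, the norm $\|X-X\Theta\|$ is at most a constant times $\|X\|_{P_1}$. The uniform Lipschitz bound then gives a constant $c$ with

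$$
\|\Psi(X)\|_{P_2}\le\|\Psi(X\Theta)\|_{P_2}+c\|X\|_{P_1}\le r'\|X\|_{P_2}+c\|X\|_{P_1}.
$$

Since $r'<r$, there is $c'>0$ such that

$$
\|X^+\|_{P_2}^2\le r^2\|X\|_{P_2}^2+c'\|X\|_{P_1}^2 .
$$

The matrix $P=P_1+\eta P_2$, with $\eta=(r^2-\rho^2)/c'$, has range $\mathcal U$ and satisfies the required inequality. ∎

*Proof of Theorem 1.* Suppose that (10) holds. Summing over the nodes and using (9) gives $\|\Psi(X)\|_P\le\rho\|X\|_P$ for every system. Hence $\varrho\le\xi^\star$.

With a disturbance,

$$
\|X(t+1)\|_P\le\rho\|X(t)\|_P+\|BE(t)\bar B\|_P .
$$

If $\rho<1$, summing over $t$ gives (3) with

$$
c_0=\frac{\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}}{1-\rho},\qquad c_1=c_0\,\beta\|\bar B\|_2 .
$$

This part of the proof uses no regularity of the nonlinearities.

Next suppose that no $\rho$-expanding pair exists. For $r>\rho$, take $P$ from Lemma 13. Apply Lemma 9 with $g=|P^{1/2}f|$ and $h=r|P^{1/2}x|$. For every $\epsilon>0$ we obtain a multiplier with

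$$
f^{\mathsf T}Pf+\pi\le r^2x^{\mathsf T}Px+\epsilon|x|^2 .
$$

Since $P\succ0$, it follows that $\xi^\star\le r$, and hence $\xi^\star\le\rho$.

A $\rho$-expanding pair therefore exists for every $0<\rho<\xi^\star$. Lemma 12 now gives $\varrho\ge\xi^\star$, so $\varrho=\xi^\star\le\Lambda$. For such a pair, Lemma 8 gives a contraction $C$ with $CX^+=\rho X$. By (P), some system satisfies $\Psi(X)=\rho X$.

Finally, assume (3), with $c_0>1$. Along an undisturbed trajectory put $s_t=\sum_{j\ge t}\|X(j)\|$. Applying (3) from time $t$ gives $s_t\le c_0\|X(t)\|$. Hence $s_{t+1}\le(1-1/c_0)s_t$, and

$$
\|X(t)\|\le c_0(1-1/c_0)^t\|X(0)\|. \tag{15}
$$

Thus $\xi^\star=\varrho<1$. ∎

*Proof of Proposition 2.* The implication from $\xi^\star<1$ to (3) was proved above without regularity assumptions.

Form a second description by replacing every neuron with a channel of its own nonsymmetric type. The message on this channel is the input of the neuron, and the received value is used as its output. The new description is linear and satisfies (P).

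We bound its rate as in [1]. A contraction does not increase the norm of a column, and the $\ell$th filter multiplies $\|\cdot\|_{2,1}$ by at most $C_\ell$. Hence $\|X^+\|_{2,1}\le\xi\|X\|_{2,1}$ in every network, and the decay rate of the new description is at most $\xi$.

The identity $\varrho=\xi^\star$ applies to this description. For every $\rho>\xi$ it gives $P\succ0$, a multiplier $\pi$ on the types $S,A,B$, and numbers $D_k\ge0$ such that

$$
f^{\mathsf T}Pf+\pi+\sum_{k\text{ neuron}}D_k(z_k^2-y_k^2)\le\rho^2x^{\mathsf T}Px
$$

everywhere. All maps are linear, so this is a linear matrix inequality.

Now substitute $y_k=\sigma_\ell(z_k)$ successively in the neuron channels, where $\ell$ is the layer of the neuron. The remaining maps become those of (7), and the sum over the neurons is nonnegative. Dropping that sum yields (10). ∎

## Appendix C. Proof of Scalability

In this appendix we prove Theorems 3 and 4 and Corollary 5. A positively homogeneous scalar function is piecewise linear, so Theorem 1 applies throughout.

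*Proof of Theorem 3.* If $\xi^\star=0$, a single node with $A=B=0$ proves the first assertion. Otherwise fix $0<\rho<\xi^\star$. By Theorem 1, some system has a state $X\ne0$ with $\Psi(X)=\rho X$. Put $U=\Phi(X;S)$.

Apply Lemma 10 to the description of the controller alone, for which $d=m^2$. Take $\psi_0=u_1^2$. As $\psi_1,\dots,\psi_J$, take the entries on and above the diagonal of $xx^{\mathsf T}$ and of $uu^{\mathsf T}$, omitting $u_1^2$. Then $d+J=N^\star$.

We obtain a symmetric contraction $\tilde S$ and a state $\tilde X$ on at most $N^\star$ nodes. With $\tilde U=\Phi(\tilde X;\tilde S)$, they satisfy

$$
\tilde X^{\mathsf T}\tilde X=X^{\mathsf T}X,\qquad\tilde U^{\mathsf T}\tilde U\succeq U^{\mathsf T}U .
$$

By Lemma 8 there are contractions with $C_1X=\tilde X$, $C_2\tilde X=X$ and $C_3\tilde U=U$. The system $(\tilde S,C_1AC_2,C_1BC_3)$ belongs to $\mathfrak D$. It maps $\tilde X$ to

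$$
C_1(AX\bar A+BU\bar B)=\rho\tilde X .
$$

Append zero nodes to reach exactly $N^\star$ nodes, and normalize $\|\tilde X\|=1$ by homogeneity. These systems and states lie in a compact set. Letting $\rho\uparrow\xi^\star$ along a subsequence proves the first assertion.

The implications $1\Rightarrow2\Rightarrow3$ are immediate, and $4\Rightarrow1$ is part of Theorem 1. If $\xi^\star\ge1$, divide the matrices $A$ and $B$ of the system just found by $\xi^\star$. The result belongs to $\mathfrak D$ and has a nonzero equilibrium. This proves $3\Rightarrow4$. ∎

*Proof of Theorem 4.* We construct a controller of gain one whose gain is attained only when $m^2+1$ prescribed kinds of nodes are all present.

*The prescribed nodes.* Choose a basis $e_1,\dots,e_m$ of $\mathbb R^m$ in which every vector has first coordinate one, and put $e=\sum_je_j$. Let $n=m^2+1$. List the pairs $(e_j,e_k)$, followed by $(e,-e)$, as $(p^i,q^i)$ for $1\le i\le n$. The matrices $e_je_k^{\mathsf T}$ are linearly independent and sum to $ee^{\mathsf T}$. Therefore

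$$
\sum_i\theta_i\,p^i(q^i)^{\mathsf T}=0\iff\theta_1=\dots=\theta_n. \tag{16}
$$

With $t_i=i+1$, define

$$
\hat z^i=t_ip^i+q^i/t_i,\qquad\hat y^i=t_ip^i-q^i/t_i,\qquad\hat x^i=\hat z^i_1,\qquad \hat w^i=(\hat x^i,\hat y^i).
$$

Then $\hat x^i>0$, and

$$
(\hat z^i+\hat y^i)(\hat z^i-\hat y^i)^{\mathsf T}=4p^i(q^i)^{\mathsf T}. \tag{17}
$$

The ratios $\hat y^i_1/\hat x^i$ are distinct. They equal $(t_i^2-1)/(t_i^2+1)$ for $i<n$, and the last one exceeds one.

*The messages.* Put $z_1=x$. For $k\ge2$, put

$$
z_k=\sum_{i=1}^n\hat z^i_k\,\operatorname{ReLU}\Big(\frac{x}{\hat x^i}-c\,\Big|y_1-\frac{x}{\hat x^i}\,\hat y^i_1\Big|\Big).
$$

Because the ratios are distinct, a sufficiently large $c$ gives $z(\hat w^i)=\hat z^i$ for every $i$.

*The output.* Choose $\kappa>0$ with $\sum_{k\ge2}z_k^2\le\kappa(x^2+y_1^2)$. Let $D=\operatorname{diag}\big(\tfrac12,\tfrac1{4\kappa},\dots,\tfrac1{4\kappa}\big)$ and define

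$$
Q(w)=x^2-z^{\mathsf T}Dz+y^{\mathsf T}Dy\ \ge\ \frac{x^2+y_1^2}4+\frac1{4\kappa}\sum_{k\ge2}y_k^2 .
$$

The function $g=\sqrt Q$ is positively homogeneous. It is positive and locally Lipschitz away from the origin, so it is globally Lipschitz. Take $c'$ larger than its Lipschitz constant for the norm $|\cdot|_1$, and set

$$
u(w)=\max\Big\{0,\ \max_i\Big(\frac{x}{\hat x^i}\,g(\hat w^i)-c'\Big|w-\frac{x}{\hat x^i}\,\hat w^i\Big|_1\Big)\Big\}.
$$

If $x\ge0$, the Lipschitz bound shows that the $i$th inner expression is at most $g(w)$, with equality exactly on the ray $\{s\hat w^i:s\ge0\}$. If $x<0$, that expression is negative. Thus $0\le u\le g$, and $u=g$ exactly on the union of the $n$ rays.

These formulas use only linear combinations, maxima and absolute values. They are realized by bias-free ReLU layers, with a signed quantity $s$ carried as the pair $\operatorname{ReLU}(\pm s)$. One layer of order one transmits $z_1$. If $m\geq2$, a second transmits $z_2,\dots,z_m$. All other layers have order zero. The resulting GNN transmits $m$ scalars in the sense of (6).

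*The gain.* In every run,

$$
\|\Phi(x;S)\|^2\le\sum_jQ(w^j)=\|x\|^2-\operatorname{tr}D\big(Z^{\mathsf T}Z-Y^{\mathsf T}Y\big)\le\|x\|^2 . \tag{18}
$$

Suppose that equality holds with $x\ne0$. Then every row $w^j$ lies on one of the rays. Also $Z^{\mathsf T}Z=Y^{\mathsf T}Y$, because $D\succ0$. Since $Z^{\mathsf T}Y$ is symmetric, we get $(Z+Y)^{\mathsf T}(Z-Y)=0$.

Let $\theta_i$ be the sum of $s^2$ over the rows of the form $s\hat w^i$. By (16) and (17), all $\theta_i$ are equal. They are positive because $x\neq0$. Every ray therefore contains a nonzero row, and $N\ge n$.

By homogeneity and compactness, the gain on networks with at most $m^2$ nodes is bounded by some $\gamma'\in(0,1)$.

On the other hand, the $n$ rows $\hat w^i$ satisfy $(Z+Y)^{\mathsf T}(Z-Y)=0$, again by (16) and (17). The symmetric and skew-symmetric parts of this identity show that they form a run, by (14). This run gives equality in (18).

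Choose $1<\beta<1/\gamma'$. Every system with at most $m^2$ nodes satisfies $\|\Psi(x)\|\le\beta\gamma'\|x\|$, so these systems are uniformly input-state stable. For the run on $n$ nodes, take $B=\beta\,x\,\Phi(x;S)^{\mathsf T}/\|x\|^2$. Then $\|B\|_2=\beta$ and $\Psi(x)=\beta x$. By homogeneity, $x(t)=\beta^tx$. ∎

*Proof of Corollary 5.* Take $J_\ell=I$ in (6). By Theorem 3, stability fails exactly when there are $S,A,B$ and $X\ne0$ on $N^\star$ nodes that satisfy the constraints in (2) and $\Psi(X)=X$. Smaller systems are included by appending zero nodes.

Introduce variables for all intermediate signals. The constraint $\|A\|_2\le\alpha$ is equivalent to $\alpha^2I-A^{\mathsf T}A=RR^{\mathsf T}$ for some $R$, and the other norm constraints are similar. The relation $v=\operatorname{ReLU}(s)$ is equivalent to $v\ge0$, $v\ge s$ and $v(v-s)=0$.

We obtain a sentence of polynomial size in the existential theory of the reals. Such sentences are decidable in polynomial space [17]. ∎

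## Appendix D. Proof of the Finite-Horizon Results

Both results of this appendix follow from Lemma 11.

*Proof of Theorem 6.* Lemma 11, applied to the $T$-step description, gives the two statements about $\gamma_T$. It remains to show that uniform input-state stability is equivalent to $\gamma_T<1$ for some $T$.

Uniform stability implies (15), by the same argument as before. Hence $\gamma_T<1$ for large $T$.

Conversely, let $\gamma_T<1$. The maps $\Psi$ have a common Lipschitz constant, and the matrices $B$ are uniformly bounded. Comparing disturbed and undisturbed trajectories over $T$ steps gives a constant $c$, common to the class, such that

$$
\|X(t+T)\|\le\gamma_T\|X(t)\|+c\sum_{j=t}^{t+T-1}\|E(j)\|
$$

and

$$
\sum_{t<T}\|X(t)\|\le c\Big(\|X(0)\|+\sum_{j\ge0}\|E(j)\|\Big).
$$

Summing up to any finite time $n$ yields

$$
(1-\gamma_T)\sum_{t\le n}\|X(t)\|\le c\|X(0)\|+c(T+1)\sum_{j\ge0}\|E(j)\|.
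$$

Letting $n\to\infty$ proves (3). ∎

*Proof of Proposition 7.* Write

$$
\hat S=S+\varepsilon\Delta'_S,\qquad\hat A=A+\varepsilon\Delta'_A,\qquad\hat B=B+\varepsilon\Delta'_B,
$$

and regard the three new contractions as three new types, the first of them symmetric. The nominal trajectory requires $tM$ channels. Each product with a perturbed matrix requires two channels, so the perturbed trajectory requires $2tM$.

Let $d_t$ be the difference of the two output maps. The networks of this description give exactly the pairs of systems allowed in Section 4.4, so its gain is $\delta_t(\varepsilon)$. Lemma 11 completes the proof. ∎
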